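# THE WORST-CASE VALUE LOSS OF THE MONOTONIC PATH IN CONCAVE GROWTH MODELS WITH ONE STATE VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal growth paths may oscillate, whereas actual plans usually move in one direction. Akao (2025) computed the resulting value loss in three chaotic models, found it to be minute, and argued that this may be typical. This study determines the worst case. We consider discrete-time models with one state variable, a compact convex technology that allows every stock to be maintained, a continuous concave utility function, and discount factor $\rho$. The best monotonic path always obtains the fraction $\min\{2\rho/(1+\rho),\,1/(2-\rho)\}$ of the optimal gain over keeping the stock constant. If utility is nonnegative and the input stock is freely disposable, it obtains the fraction $1/(2-\rho)$ of the optimal value. Both constants are best possible for every $\rho$, even in smooth models with a unimodal policy function and even if the plan is revised every period. As $\rho\to0$, models with period-three optimal cycles can lose almost half of the optimal value. We also show that, when optimal paths are unique and $\rho>1/3$, every revised monotonic path converges to an optimal steady state. The threshold $1/3$ cannot be lowered.

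**Keywords.** Chaotic optimal path; Discount factor restriction; Monotonic path; Plan revision; Value loss.

**2020 MSC.** 91B62, 90C39.

## 1. INTRODUCTION

Concavity does not make optimal capital accumulation simple. Optimal paths can be periodic [2] or chaotic [5, 7], and chaos survives arbitrarily mild discounting [12]. A government or a firm, however, normally announces a target and moves toward it. It is natural to ask how much this simplicity can cost.

Akao [1] formalized the question by confining the planner to increasing or decreasing paths. Assuming a unimodal optimal policy function with a unique interior steady state, he showed that the best such path starts in the same direction as the optimal path. He also located the initial stocks at which the relative loss is largest and, for twice differentiable utility, showed that repeated revision makes the steady state locally stable when $\rho\ge1/9$. His evidence on the size of the loss is numerical. In the models of Deneckere and Pelikan [7], Boldrin and Montrucchio [5], and Nishimura and Yano [12], the loss ratio is of order $10^{-5}$ or less. He argued that similar magnitudes should be common, under heavy as well as light discounting. We know of no earlier general bound on this ratio.

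This study provides the exact bound. In every concave one-state model in which stocks can be maintained, utility is nonnegative, and the input is freely disposable, the loss ratio is at most $(1-\rho)/(2-\rho)$. For each $\rho$, this number is the supremum over the smooth models that satisfy the assumptions of [1]. If nonnegativity and free disposal are dropped, an exact bound remains available for the gain over inaction, and its formula changes at $\rho=1/2$. Neither bound requires differentiability, a unimodal policy function, or a unique steady state.

The result confirms one part of Akao's argument and limits the other. Light discounting guarantees a small loss. Heavy discounting does not: the worst-case loss ratio rises toward one half as $\rho$ falls, and this limit is approached by models with topologically chaotic optimal paths.

The study also extends the qualitative results of [1]. The agreement in direction between optimal and monotonic paths holds without unimodality. When optimal paths are unique, revision leads to a steady state from every initial stock if $\rho>1/3$. For each $\rho<1/3$, there is a smooth unimodal model in which revision cycles forever. This is an exact discount factor restriction of the kind that Mitra [11] and Nishimura and Yano [13] obtained for optimal period-three cycles.

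Our proofs use two classical tools. One is the measurement of losses at prices supporting a steady state (Sutherland [14], Weitzman [15], McKenzie [10]). The other is Coppel's theorem [6] on interval maps without two-cycles. The main step is to average the optimal path with its own one-period delay, which produces a family of monotonic paths, and to combine two members of this family.

Section 2 sets up the model. Section 3 treats the direction of the monotonic path and its revision. Section 4 presents the main theorem and the extremal examples, and Section 5 interprets them. The proofs are collected in the Appendix.

## 2. MODEL

**2.1. Optimal growth model and assumptions.** An economy is a triple $(D,u,\rho)$ with $\rho\in(0,1)$. A path $\{x_t\}_{t\ge0}$ is feasible if $(x_t,x_{t+1})\in D$ for all $t$, and its value is $\sum_{t\ge0}\rho^tu(x_t,x_{t+1})$. We always assume:

- $(A.D)$ $D\subset[0,1]^2$ is compact and convex, and $(x,x)\in D$ for all $x\in[0,1]$.
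- $(A.U)$ $u:D\to\mathbb R$ is continuous and concave.

Let $V_c(x)$ be the maximal value of a feasible path from $x$, and let $H_c(x)$ be the set of first moves $x_1$ of the maximizing paths. We call $x$ an optimal steady state if $x\in H_c(x)$. We write
$$f(x):=u(x,x),\qquad S(x):=\frac{f(x)}{1-\rho},\qquad r:=\frac{\rho}{1-\rho}.$$
Thus $S(x)$ is the value of keeping the stock at $x$.

The following assumptions are imposed only where stated.

- $(A.F)$ $u\ge0$. Moreover, if $(x,y)\in D$ and $x\le x'\le1$, then $(x',y)\in D$ and $u(x',y)\ge u(x,y)$.
- $(A.H)$ $H_c(x)=\{h(x)\}$ for all $x$. There are $0<x^p<x^0<1$ such that $h$ is strictly increasing on $[0,x^p]$ and strictly decreasing on $[x^p,1]$, with $h(x)>x$ on $(0,x^0)$ and $h(x)<x$ on $(x^0,1]$.

The analysis of value loss in [1, Section 4] uses all four assumptions, together with $u(0,0)=0$ and some further conditions. We take our examples from the following class, which meets those conditions as well.

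**Definition 2.1.** A *smooth unimodal model* satisfies the four assumptions above and the following.

- $D=\{(x,y)\in[0,1]^2: y\le g(x)\}$, where $g$ is smooth, concave and strictly increasing, $g(0)=0$, $g(1)=1$, and $g(x)>x$ on $(0,1)$.
- $u$ is $C^\infty$ and strictly concave, with $u(0,0)=0$, $u_1>0$, $u_2<0$, $u_{12}<0$ and $f'>0$. Subscripts denote partial derivatives.

**2.2. Monotonic path.** A path is ascending if it is nondecreasing, and descending if it is nonincreasing. Restricting the planner to these classes gives the value functions $V_a,V_d$ and the policy correspondences $H_a,H_d$. Feasible paths form a compact convex set in the product topology, on which the value is continuous and concave. This yields the following standard facts for $i=c,a,d$.

- $(F.1)$ $V_i$ is concave and continuous and satisfies its Bellman equation.
- $(F.2)$ $H_i$ has a closed graph, and its values are nonempty intervals. They are singletons if $u$ is strictly concave.
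- $(F.3)$ $V_i\ge S$, and $V_i(x)=S(x)$ if and only if $x\in H_i(x)$.

**Definition 2.2.** Following [1], put $V_m:=\max\{V_a,V_d\}$. A *monotonic path* from $x$ is an ascending or descending feasible path with value $V_m(x)$. The set of its possible first moves is $H_m(x)$. A *revised path* satisfies $x_{t+1}\in H_m(x_t)$ for all $t$.

Along a revised path, $V_m(x_t)\le u(x_t,x_{t+1})+\rho V_m(x_{t+1})$. Hence its value, denoted by $V_r(x_0)$, satisfies
$$S\le V_m\le V_r\le V_c. \tag{2.1}$$

## 3. CHARACTERIZATION OF THE MONOTONIC PATH

The first proposition extends the direction and concavity statements of [1, Proposition 3.5] to all concave models.

**Proposition 3.1.** *Assume $(A.D)$ and $(A.U)$. Then $V_m$ is concave, and at each $x\in[0,1]$ exactly one of the following holds.*

**(a)** *$x$ is an optimal steady state, and $V_c(x)=V_m(x)=S(x)$.*

**(b)** *$V_a(x)>V_d(x)=S(x)$, and both $H_c(x)$ and $H_m(x)=H_a(x)$ are contained in $(x,1]$.*

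**(c)** *$V_d(x)>V_a(x)=S(x)$, and both $H_c(x)$ and $H_m(x)=H_d(x)$ are contained in $[0,x)$.*

In particular, the revised path is unique when $u$ is strictly concave.

Although the two planners always agree on the direction, their long-run behavior can be very different.

**Proposition 3.2.** *Assume $(A.D)$ and $(A.U)$.*

**(a)** *Suppose that $H_c$ is single-valued and $\rho>1/3$, or that $u$ is strictly concave and $\rho\ge1/3$. Then every revised path converges to an optimal steady state. If $(A.H)$ also holds, the limit is $x^0$ unless the path reaches $0$ in finite time.*

**(b)** *For every $\rho<1/3$, there is a smooth unimodal model with a revised path of minimal period two.*

By [1, Proposition 3.7], $x^0$ is locally stable under revision in a smooth unimodal model when $\rho\ge1/9$. For $1/9\le\rho<1/3$, local stability therefore does not imply global stability.

## 4. VALUE LOSS

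**4.1. Exact lower bounds of the value ratios.** Define
$$\kappa(\rho):=\min\left\{\frac{2\rho}{1+\rho},\ \frac1{2-\rho}\right\}.$$
The first term is the smaller one for $\rho<1/2$, and the second for $\rho>1/2$. Our main result is the following.

**Theorem 4.1.** *Assume $(A.D)$ and $(A.U)$.*

**(a)** *For every $x\in[0,1]$,*
$$V_m(x)-S(x)\ \ge\ \kappa(\rho)\,\bigl(V_c(x)-S(x)\bigr).$$

**(b)** *If $(A.F)$ also holds, then for every $x\in[0,1]$,*
$$V_m(x)\ \ge\ \frac{V_c(x)}{2-\rho}.$$

**(c)** *Both constants are best possible, with or without revision. For each $\rho\in(0,1)$ and $i=m,r$,*
$$\inf\frac{V_i(x)-S(x)}{V_c(x)-S(x)}=\kappa(\rho),\qquad \inf\frac{V_i(x)}{V_c(x)}=\frac1{2-\rho},$$
*where the infima are taken over smooth unimodal models with discount factor $\rho$ and stocks $x$ that are not optimal steady states.*

The value ratio of [1] is
$$R(x):=\frac{V_m(x)-S(0)}{V_c(x)-S(0)}.$$
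Under $(A.F)$ and $u(0,0)=0$, it equals $V_m(x)/V_c(x)$. Hence the supremum of the value loss ratio is
$$\sup\,\bigl(1-R(x)\bigr)=\frac{1-\rho}{2-\rho}. \tag{4.1}$$

If utility can fall below $u(0,0)$, part (a) still gives $R(x)\ge\kappa(\rho)$ whenever $f(x)>f(0)$. For $\rho\ge1/2$ this is the same constant. For $\rho<1/2$, we do not determine the exact infimum of $R$ in that larger class.

**4.2. Examples approaching the upper bound of the value loss ratio.** One family of models proves all of our sharpness claims. Take $s\in(0,1)$, $\gamma\in(0,1]$ and an integer $n\ge2$. Put
$$\varepsilon:=\frac{s}{2n},\qquad \varphi(v):=\varepsilon\log(1+e^{v/\varepsilon}),\qquad g(x):=1-(1-x)^n.$$
Let $D=\{(x,y)\in[0,1]^2:y\le g(x)\}$ and
$$u(x,y):=x-\gamma\bigl[\varphi\bigl((1-s)x+sy-s\bigr)-\varphi(-s)\bigr]+\varepsilon(x-y)+\varepsilon^2\log(1+x). \tag{4.2}$$
To obtain a model on $\mathbb R_+$ as in [1], set $g(x)=1$ for $x>1$.

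Write $v^+=\max\{v,0\}$. Since $0\le\varphi(v)-v^+\le\varepsilon\log2$, we have on $[0,1]^2$
$$|u-\bar u|\le3\varepsilon,\qquad \bar u(x,y):=x-\gamma\bigl((1-s)x+sy-s\bigr)^+. \tag{4.3}$$

**Proposition 4.2.** *If $\rho n>1$ and $\rho u_1(1,1)+u_2(1,1)<0$, then (4.2) defines a smooth unimodal model. For fixed $\rho,s,\gamma$ with $\gamma(s+\rho(1-s))>\rho$, these conditions hold for all large $n$, and $x^0\to s$ as $n\to\infty$.*

The source of the loss is easy to see when $\gamma=1$, so that $\bar u(x,y)=\min\{x,\,s(1+x-y)\}$. No ascending step yields more than $s$, while running down a large stock yields almost $2s$ when $s$ is small. Starting near zero, the optimal planner can overshoot and collect this amount once. The monotonic planner cannot.

Large losses also occur with complex optimal dynamics.

**Proposition 4.3.** *In (4.2), let $\gamma=1$, $s=1/4$ and $\rho=n^{-3/4}$. For all large $n$, the model is a smooth unimodal model whose optimal policy function has a period-three cycle, and is thus chaotic in the sense of Li and Yorke. Moreover, $R(n^{-7/8})\to1/2$ as $n\to\infty$.*

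Table 1 places (4.1) beside some of the numerical results of [1].

**Table 1.** Maximum value loss ratios

| Discount factor | Example computed in [1] | Worst case (4.1) |
|---|---|---|
| 0.01 | $1.5\times10^{-5}$ | 0.4975 |
| 0.366025 | $4.1\times10^{-8}$ | 0.3880 |
| 0.785600 | $2.4\times10^{-10}$ | 0.1765 |
| 0.970371 | $3.2\times10^{-10}$ | 0.0288 |
| 0.996248 | $3.4\times10^{-10}$ | 0.0037 |

## 5. DISCUSSION

For a patient planner, Theorem 4.1 is a guarantee that requires almost no knowledge of the economy. With $\rho=0.97$, a monotonic plan forgoes less than three percent of the attainable gain, however complicated the optimal path is. If also $H_c$ is single-valued, revision brings the economy toward a steady state even when the optimal path is chaotic.

For an impatient planner, the small losses found in [1] reflect features of the particular models. Discounting reduces the present cost of a future mistake. When the initial stock is small, however, nearly all of the optimal value also lies in the future, so the ratio need not fall. Our examples exploit this by making small stocks very productive. They describe the worst case and do not show that large losses are typical. In particular, Proposition 4.3 concerns topological chaos under very heavy discounting. It leaves open the worst case among ergodically chaotic models with a given discount factor.

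## 6. APPENDIX

We prove Theorem 4.1 (a) and (b) first, because Proposition 3.1 uses part (a).

### 6.1. Theorem 4.1 (a)

We begin with the classical price support of a steady state (cf. [10, 14, 15]), with a proof suited to our assumptions.

**Lemma 6.1.** *Let $s\in(0,1)$ be an optimal steady state. There is a supergradient $p$ of $V_c$ at $s$ such that, with $L(x):=V_c(s)+p(x-s)$, the convex function*
$$\delta(x,y):=L(x)-\rho L(y)-u(x,y)$$
*is nonnegative on $D$ and vanishes at $(s,s)$.*

*Proof.* Let $Q$ be the convex set of pairs $(p,q)$ for which $(s,s)$ maximizes $u(x,y)-px+\rho qy$ on $D$. The superdifferential $\partial V_c(s)$ is a nonempty compact interval. For $p\in\partial V_c(s)$, define
$$\psi(y):=\max_x\{u(x,y)-px:(x,y)\in D\},$$
which is finite and concave on $[0,1]$. The Bellman equation gives
$$\psi(y)+\rho V_c(y)\le\max_x\{V_c(x)-px\}=f(s)-ps+\rho V_c(s)\le\psi(s)+\rho V_c(s).$$
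So $\psi(s)=f(s)-ps$, and the interior point $s$ maximizes $\psi+\rho V_c$. Hence there is $q\in\partial V_c(s)$ with $-\rho q\in\partial\psi(s)$, which means that $(p,q)\in Q$.

If $p$ is the left endpoint of $\partial V_c(s)$, then $q\ge p$. If it is the right endpoint, then $q\le p$. A convex combination of these two pairs is a point $(p,p)\in Q$ with $p\in\partial V_c(s)$. This $p$ minimizes $\delta$ at $(s,s)$, where $\delta(s,s)=(1-\rho)V_c(s)-f(s)=0$. □

*Reduction.* For $\eta>0$, adding $\eta(2x-x^2+1-y^2)$ to $u$ makes it strictly concave and preserves $(A.F)$. It changes $V_c$, $V_m$ and $S$ by at most $2\eta/(1-\rho)$. It therefore suffices to prove (a) and (b) for strictly concave $u$. The optimal policy is then a continuous function $h$.

Let $\{x_t\}$ be the optimal path from $x_0$. If it is ascending or descending, then $V_m(x_0)=V_c(x_0)$ and there is nothing to prove. Otherwise it is strictly monotonic until its first reversal. The reflection $x\mapsto1-x$ preserves $(A.D)$ and $(A.U)$, so for part (a) we may assume that
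$$x_0<x_1<\dots<x_{N+1},\qquad x_{N+2}<x_{N+1} \tag{6.1}$$
for some $N\ge0$.

*Notation.* Write $(x,y,z):=(x_N,x_{N+1},x_{N+2})$. Since $h(x)>x$ and $h(y)<y$, there is an optimal steady state $s\in(x,y)$. Take $L$ and $\delta$ from Lemma 6.1. By telescoping, any feasible path $\{\xi_t\}$ has value
$$L(\xi_0)-\sum_{t\ge0}\rho^t\delta(\xi_t,\xi_{t+1}).$$
We call the last sum the *cost* of the path. The minimal cost $W:=L-V_c$ is convex and nonnegative, with $W(s)=0$. Set
$$\delta_0:=\delta(x,y),\qquad \delta_1:=\delta(y,z),\qquad w:=W(x)=\delta_0+\rho\delta_1+\rho^2W(z).$$
Strict concavity gives $\delta_0>0$.

Let $A:=\sum_{t<N}\rho^t\delta(x_t,x_{t+1})$, so that $W(x_0)=A+\rho^Nw$. Define $E$, $K$ and $k$ by
$$L(x_0)-V_a(x_0)=A+\rho^NE,\qquad \delta(x_0,x_0)=(1-\rho)A+\rho^NK,\qquad k:=K-E.$$
Since $S(x_0)=L(x_0)-\delta(x_0,x_0)/(1-\rho)$, we obtain
$$V_c(x_0)-V_a(x_0)=\rho^N(E-w),\qquad (1-\rho)\bigl(V_c(x_0)-S(x_0)\bigr)=\rho^N\bigl(K-(1-\rho)w\bigr). \tag{6.2}$$
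In particular, $\delta_0\le w\le E$. Finally, put
$$\alpha:=\frac{y-s}{s-x}>0,\qquad \tau:=\frac{y-z}{y-x}>0.$$

**Lemma 6.2.** *We have $k\ge0$ and*
$$E\le\alpha k+\delta_0, \tag{6.3}$$
$$(1-\rho)(E-\tau k)\le\delta_0+\rho\delta_1+\rho(\tau-1)\delta_0. \tag{6.4}$$

*Proof.* Let $x_{-1}:=x_0$ and $\theta\in(0,1)$. Consider the path that equals $\theta x_{t-1}+(1-\theta)x_t$ for $0\le t\le N+1$ and then stays at $m:=\theta x+(1-\theta)y$. It starts at $x_0$, is feasible by $(A.D)$, and is ascending by (6.1). By convexity of $\delta$, its cost is at most
$$\theta\bigl(\delta(x_0,x_0)+\rho A\bigr)+(1-\theta)\bigl(A+\rho^N\delta_0\bigr)+\rho^Nr\,\delta(m,m).$$
This cost is at least $A+\rho^NE$, and $\delta(x_0,x_0)+\rho A=A+\rho^NK$. Therefore
$$(1-\theta)E\le\theta k+(1-\theta)\delta_0+r\,\delta(m,m). \tag{6.5}$$

For $\theta=\alpha/(1+\alpha)$ we have $m=s$, and (6.5) becomes (6.3). Since $\delta_0\le E$, this also gives $k\ge0$.

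For $\theta=\tau/(1+\tau)$ we have $(m,m)=\theta(x,y)+(1-\theta)(y,z)$, so $\delta(m,m)\le\theta\delta_0+(1-\theta)\delta_1$. Now (6.5) gives $E\le\tau k+\delta_0+r(\tau\delta_0+\delta_1)$. Multiplying by $1-\rho$ yields (6.4). □

**Lemma 6.3.** $E\le k/\rho+w/(1-\rho)$.

*Proof.* If $\alpha\le1/\rho$, this follows from (6.3). If $\tau\le1$, it follows from (6.4), whose right-hand side is then at most $w$.

Suppose that $\alpha>1/\rho$ and $\tau>1$. Then $z<x$, and $\beta:=(s-z)/(s-x)>1$. Since $W$ is convex and $W(s)=0$, we have $W(z)\ge\beta w$. Hence
$$0<\delta_0+\rho\delta_1\le(1-\rho^2\beta)w,$$
which forces $\beta<1/\rho^2$. Consequently,
$$\tau-1=\frac{\beta-1}{\alpha+1}\le\frac{\rho^{-2}-1}{\rho^{-1}+1}=\frac1\rho-1,$$
so $\tau\le1/\rho$. Also $\tau-1\le\beta/\alpha\le\rho\beta$, so $\rho(\tau-1)\delta_0\le\rho^2\beta w$. The right-hand side of (6.4) is thus at most $(1-\rho^2\beta)w+\rho^2\beta w=w$, and the claim follows. □

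*Proof of Theorem 4.1 (a).* Let $\sigma:=\min\{\rho,1-\rho\}$. Then
$$\frac\sigma\rho\le1,\qquad \frac{\sigma}{1-\rho}=\sigma+\frac{\sigma\rho}{1-\rho}\le\sigma+\rho.$$
Lemma 6.3 gives $\sigma E\le k+(\sigma+\rho)w$, which is equivalent to
$$(1+\sigma)(E-w)\le K-(1-\rho)w.$$
By (6.2) and $V_m\ge V_a$,
$$V_c(x_0)-V_m(x_0)\le\frac{1-\rho}{1+\sigma}\bigl(V_c(x_0)-S(x_0)\bigr).$$
Since $1-(1-\rho)/(1+\sigma)=\kappa(\rho)$, part (a) follows. □

### 6.2. Theorem 4.1 (b)

For $\rho\ge1/2$, the claim follows from (a) and $S\ge0$. Let $\rho<1/2$. As before, we may take $u$ strictly concave and the optimal path non-monotonic. By $(A.F)$, $V_c$ is nondecreasing.

Let $x=x_N$, $y=x_{N+1}$, $z=x_{N+2}$ be the first reversal, now in either direction. Let $i=a$ if $x<y$, and $i=d$ if $x>y$. It suffices to prove $(2-\rho)V_i(x)\ge V_c(x)$. Indeed, the first $N$ steps have the same direction and nonnegative utility, so that
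$$V_i(x_0)\ge\sum_{t<N}\rho^tu(x_t,x_{t+1})+\rho^NV_i(x)\ge\frac{V_c(x_0)}{2-\rho}.$$
In both cases there is an optimal steady state $s$ strictly between $x$ and $y$.

*Case $x>y$.* Moving to $s$ and staying there is feasible, and $u(x,s)\ge f(s)$. Hence $V_d(x)\ge V_c(s)\ge V_c(y)$. Moving to $y$ and staying there gives
$$V_d(x)\ge u(x,y)=V_c(x)-\rho V_c(y).$$
Thus $(1+\rho)V_d(x)\ge V_c(x)$, and $1+\rho\le2-\rho$.

*Case $x<y$.* Apply Section 6.1 to the optimal path from $x$, for which $N=0$. Then
$$E=L(x)-V_a(x),\qquad K=(1-\rho)L(x)-f(x).$$
Both $k$ and $\delta_0$ lie in $[0,K]$.

Since $V_c$ is nondecreasing, $p\ge0$, and so $K+f(x)\le(1-\rho)L(s)=f(s)$. Concavity and $f(0)\ge0$ give
$$f(x)\ge\frac xsf(s)\ge\frac xs\bigl(K+f(x)\bigr),\quad\text{that is,}\quad \frac{x}{s-x}K\le f(x).$$
Moreover, $\tau-1=(x-z)/(y-x)\le x/(s-x)$. Therefore (6.4) yields
$$(1-\rho)E\le(1-\rho)k+w+(\tau-1)\bigl[(1-\rho)k+\rho\delta_0\bigr]\le k+w+f(x).$$
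Adding $E$ to both sides gives $(2-\rho)E\le(1-\rho)L(x)+w$. Hence
$$(2-\rho)V_a(x)=(2-\rho)\bigl(L(x)-E\bigr)\ge L(x)-w=V_c(x). \qquad\square$$

### 6.3. Proposition 3.1

**Lemma 6.4.** *If $V_a(x)>S(x)$, then $H_c(x)\subset(x,1]$. If $V_d(x)>S(x)$, then $H_c(x)\subset[0,x)$.*

*Proof.* By reflection, it suffices to prove the first statement. For $\lambda\ge0$, let $J_\lambda$ be the set of optimal first moves from $x$ under the concave utility function $u(\xi,\xi')-\lambda(\xi-\xi')^+$. Each $J_\lambda$ is a nonempty compact interval, and $\lambda\mapsto J_\lambda$ has a closed graph.

Ascending paths pay no penalty, so the constant path is never optimal. By $(F.3)$, $x\notin J_\lambda$. The sets $\{\lambda:J_\lambda\subset(x,1]\}$ and $\{\lambda:J_\lambda\subset[0,x)\}$ are thus closed and partition $[0,\infty)$. One of them must be empty.

Suppose that $J_\lambda\subset[0,x)$ for all $\lambda$. Choose optimal paths along a sequence $\lambda\to\infty$ that converge coordinatewise. Their total penalties are at most $V_c(x)-V_a(x)$, and their unpenalized values are at least $V_a(x)$. The limit is therefore an optimal ascending path. Its first move is at most $x$, and so equals $x$. This contradicts $(F.3)$. Hence $H_c(x)=J_0\subset(x,1]$. □

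*Proof of Proposition 3.1.* If $V_c(x)=S(x)$, we are in case (a). Otherwise Theorem 4.1 (a) gives $V_m(x)>S(x)$. By Lemma 6.4, exactly one of $V_a(x)$ and $V_d(x)$ exceeds $S(x)$. That lemma and $(F.3)$ then give (b) or (c).

It remains to prove concavity. At each interior $x$, some affine function equals $V_m$ at $x$ and dominates $V_m$ nearby. In case (a), take a supporting line of $V_c$. In the other cases, $V_m$ coincides locally with the concave function $V_a$ or $V_d$.

Suppose that $V_m$ falls below one of its chords. Let $x$ be the smallest minimizer of $V_m$ minus the chord on the chord's interval. Then $x$ is interior, and the affine majorant at $x$ must be parallel to the chord. So $V_m$ minus the chord is constant near $x$, contrary to the choice of $x$. □

### 6.4. Proposition 3.2 (a)

We need Coppel's theorem for correspondences. The proof adapts the classical argument for continuous functions [4, 6]. See [9] for a related multivalued result.

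**Lemma 6.5.** *Let $H:[0,1]\twoheadrightarrow[0,1]$ have a closed graph and nonempty interval values, and suppose that $x\in H(x)$ implies $H(x)=\{x\}$. Suppose also that there is no two-cycle, that is, no pair $x\ne y$ with $y\in H(x)$ and $x\in H(y)$. Then every orbit $x_{t+1}\in H(x_t)$ has the following properties.*

**(i)** *If $x_{t+1}>x_t$, then $x_{t+j}>x_t$ for all $j\ge1$. The same holds with both inequalities reversed.*

**(ii)** *It converges to a fixed point of $H$.*

*Proof.* The image of an interval under $H$ is an interval. Every iterate $H^j$ has a closed graph and interval values. On an interval containing no fixed point of $H^j$, its graph thus lies entirely above or entirely below the diagonal.

*Step 1: (i) holds for a given $j$ if every fixed point of $H^j$ is fixed by $H$.* Suppose that $x_1>x_0\ge x_j$. Then $x_0$ is fixed by neither $H$ nor $H^j$, so $H^j$ lies below the diagonal at $x_0$. As this is impossible at $0$, $H^j$ has a largest fixed point $e$ in $[0,x_0)$.

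On $(e,x_0]$, $H$ lies above the diagonal and $H^j$ lies below it. Since $H(e)=\{e\}$ and the graph is closed, an orbit starting slightly to the right of $e$ stays below $x_0$ for $j$ steps. It therefore increases at each of these steps, a contradiction. The reversed statement follows by reflection. In particular, (i) holds for $j=2$.

*Step 2: every periodic orbit is constant.* A nonconstant periodic orbit contains no fixed point. Let $\underline x$ be its least element and $y>\underline x$ a predecessor of $\underline x$. On its way from $\underline x$ to $y$, the orbit makes a step $\xi\to\xi'$ with $\underline x\le\xi<y\le\xi'$.

The interval $H([\xi,y])$ contains $\underline x$ and $\xi'$, and hence $y$. As $y$ is not fixed, $y\in H(\xi'')$ for some $\xi''\in[\xi,y)$. The orbit $\xi''\to y\to\underline x$ contradicts (i) for $j=2$. Step 1 now applies to every $j$, which proves (i).

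*Step 3: convergence.* An eventually monotonic orbit converges, and its limit is fixed because the graph is closed. Any other orbit has infinitely many upward and downward steps and no constant step. By (i), the starting points of the upward steps increase to a limit $\xi$, and those of the downward steps decrease to a limit $\xi'$. The direction changes infinitely often in both ways, so $\xi'\in H(\xi)$ and $\xi\in H(\xi')$. Thus $\xi=\xi'$, proving (ii). □

*Proof of Proposition 3.2 (a).* Under either hypothesis $H_c$ is single-valued. The graph of $H_m$ is closed, because $V_m$ is continuous and the set of ascending or descending feasible paths is compact. At an optimal steady state $x$, we have $V_m(x)=V_c(x)$, so $H_m(x)=H_c(x)=\{x\}$. At other points, Proposition 3.1 shows that $H_m(x)$ is an interval not containing $x$. Lemma 6.5 thus applies once two-cycles are excluded.

Suppose that $x<y$, $y\in H_m(x)$ and $x\in H_m(y)$. By Proposition 3.1, $V_a(y)=S(y)$ and $V_d(x)=S(x)$, and therefore
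$$V_a(x)=u(x,y)+rf(y)>(1+r)f(x),\qquad V_d(y)=u(y,x)+rf(x)>(1+r)f(y).$$
Put $U:=u(x,y)+u(y,x)$ and $F:=f(x)+f(y)$. Adding the two inequalities gives $U>F$.

From either stock, the planner could instead move to $m=(x+y)/2$ and stay there. Concavity gives $u(x,m)+u(y,m)\ge(U+F)/2$ and $f(m)\ge U/2$. Hence
$$U+rF=V_a(x)+V_d(y)\ge\frac{U+F}2+rU,$$
that is, $(1/2-r)(U-F)\ge0$. It follows that $r\le1/2$, or $\rho\le1/3$. If $u$ is strictly concave, the inequality is strict and $\rho<1/3$. Either conclusion contradicts the hypothesis, so every revised path converges to an optimal steady state.

Under $(A.H)$, the only possible limits are $0$ and $x^0$. Revised paths increase on $(0,x^0)$, so they cannot converge to $0$ without reaching it. □

### 6.5. Proposition 4.2

We have $0<\varphi'<1$ and $\varphi''>0$. With $\varphi'$ evaluated at $(1-s)x+sy-s$,
$$u_1=1-\gamma(1-s)\varphi'+\varepsilon+\frac{\varepsilon^2}{1+x}\in[s,2],\qquad u_2=-\gamma s\varphi'-\varepsilon<0. \tag{6.6}$$
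It follows that $u_{12}<0$, that $f'>0$, and that the Hessian of $u$ is negative definite.

Next, $u(0,0)=0$ and $u(0,1)\ge-2\varepsilon$, so $u(1/n,1)\ge s/n-2\varepsilon=0$. On $D$ we have $y\le nx$, and hence
$$u(x,y)\ge u(y/n,y)\ge y\,u(1/n,1)\ge0.$$
Only $(A.H)$ remains to be checked. As in [12], the increasing branch of the policy comes from the technology constraint. As in [2], the decreasing branch comes from $u_{12}<0$.

*The unconstrained policy.* Let $\hat h(x)$ be the unique maximizer of $u(x,y)+\rho V_c(y)$ over $y\in[0,1]$. It is continuous, and it is nonincreasing because $u_{12}<0$. By concavity, $h=\min\{g,\hat h\}$.

We claim that $0<\hat h(1)<1$. We have $V_c(0)=0$, $V_c(\xi)\ge u(\xi,0)\ge s\xi$, and $V_c(\xi)\ge\rho V_c(g(\xi))$. The right derivative $v\in[s,\infty]$ of $V_c$ at $0$ therefore satisfies $v\ge\rho nv$. So $v=\infty$, and $\hat h(1)>0$.

If $\hat h(1)=1$, then $V_c(1)=S(1)$, so $y=1$ maximizes $u(1,y)+rf(y)$. But the derivative of this function at $y=1$ is $(\rho u_1(1,1)+u_2(1,1))/(1-\rho)<0$. This proves the claim.

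There are consequently unique points $0<x^p<x^0<1$ with $g(x^p)=\hat h(x^p)$ and $\hat h(x^0)=x^0$. We have $h=g$ on $[0,x^p]$, and $h=\hat h$ with values in $(0,1)$ on $[x^p,1]$. The sign of $h(x)-x$ is as required in $(A.H)$.

*Strict monotonicity.* A concave function is differentiable at an interior point where a differentiable function touches it locally from below [3]. For $V_c$ at $x\in(x^p,1)$, such a function is $\xi\mapsto u(\xi,h(x))+\rho V_c(h(x))$.

At $x\in(0,x^p]$, the function $\xi\mapsto u(\xi,g(\xi))+\rho V_c(g(\xi))$ serves, provided that $V_c$ is differentiable at $g(x)$. The iterates of $g$ enter $(x^p,1)$ after finitely many steps. By backward induction, $V_c$ is differentiable on $(0,1)$.

For $x\in[x^p,1]$, we now have $u_2(x,h(x))+\rho V_c'(h(x))=0$. Since $u_{12}<0$, two different stocks cannot have the same image. Thus $h$ is strictly decreasing there, and $(A.H)$ holds.

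*The limit.* By (6.6), uniformly in $x$,
$$\rho u_1(x,x)+u_2(x,x)=\rho-\gamma\bigl(s+\rho(1-s)\bigr)\varphi'(x-s)+O(\varepsilon).$$
If $\gamma(s+\rho(1-s))>\rho$, this is negative at $x=1$ for large $n$. It vanishes at $x^0$, by the first-order condition and $V_c'(x^0)=u_1(x^0,x^0)$. Hence $\varphi'(x^0-s)$ converges to a number in $(0,1)$. As $\varphi'(v)=1/(1+e^{-v/\varepsilon})$, we obtain $x^0-s=O(\varepsilon)$. □

### 6.6. Theorem 4.1 (c)

By (2.1) and parts (a) and (b), it suffices to approach the constants with $V_r$. Use (4.2) with $\gamma=1$, so that Proposition 4.2 applies and $\bar u(x,y)=\min\{x,\,s(1+x-y)\}$. Note that $g(x)\to1$ as $n\to\infty$ for each $x>0$.

*Step 1: for fixed $x\in(0,s)$,*
$$\limsup_{n\to\infty}V_r(x)\le x+rs. \tag{6.7}$$
For large $n$ we have $x<x^0$. The first move $x_1$ of the revised path then maximizes the concave function $y\mapsto u(x,y)+\rho V_a(y)$ on $[x,g(x)]$. By Proposition 3.1, this function equals $u(x,y)+rf(y)$ for $y\ge x^0$. At any fixed $y\in(s,1)$, its derivative is at most
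$$-\varepsilon+r\bigl(e^{-(y-s)/\varepsilon}+\varepsilon^2\bigr),$$
which is negative for large $n$. Hence $\limsup x_1\le s$.

Since $V_c$ is nondecreasing, concave and nonnegative, $V_c(x_1)\le\max\{1,x_1/x^0\}S(x^0)$. The right-hand side tends to $s/(1-\rho)$. Now (6.7) follows from (4.3) and $V_r(x)\le u(x,x_1)+\rho V_c(x_1)$.

*Step 2: the constant $1/(2-\rho)$.* The path $x,g(x),s,s,\dots$ is feasible for large $n$, and $\bar u(1,s)=s(2-s)$. Thus
$$\liminf_{n\to\infty}V_c(x)\ge\rho s(2-s)+\frac{\rho^2s}{1-\rho}=rs\bigl(2-\rho-(1-\rho)s\bigr).$$
Let $n\to\infty$, then $x\to0$, and then $s\to0$. By (6.7), $\inf V_r/V_c\le1/(2-\rho)$. Since $0\le S\le V_r\le V_c$, the ratio $(V_r-S)/(V_c-S)$ is no larger than $V_r/V_c$, so it obeys the same bound.

*Step 3: the constant $2\rho/(1+\rho)$.* Choose $s$ so that $\alpha:=(1-s)/s<1/\rho$, and fix an integer $T\ge1$. Take $\eta>0$ so small that
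$$\xi_t:=s-(-\alpha)^t\eta\in(0,1)\qquad(0\le t\le T).$$
The path that follows $\xi_0,\dots,\xi_T$ and then remains constant is feasible for large $n$. It satisfies $\bar u(\xi_t,\xi_{t+1})=\xi_t$ for $t<T$, and $\bar u(\xi_T,\xi_T)\ge s-\alpha^T\eta$. Since $S(\xi_0)\to(s-\eta)/(1-\rho)$, we get
$$\liminf_{n\to\infty}\bigl(V_c(\xi_0)-S(\xi_0)\bigr)\ge\eta\left[\frac1{1-\rho}-\sum_{t<T}(-\rho\alpha)^t-\frac{(\rho\alpha)^T}{1-\rho}\right].$$
On the other hand, (6.7) gives
$$\limsup_{n\to\infty}\bigl(V_r(\xi_0)-S(\xi_0)\bigr)\le r\eta.$$
The factor $\eta$ cancels in the ratio. Letting $T\to\infty$ and then $\alpha\uparrow1/\rho$, the bracket tends to
$$\frac1{1-\rho}-\frac12=\frac{1+\rho}{2(1-\rho)}.$$
Hence $\inf\,(V_r-S)/(V_c-S)\le2\rho/(1+\rho)$. Together with Step 2, this proves (c). □

### 6.7. Proposition 3.2 (b)

If $\rho<1/3$, then $r<1/2$. We can thus choose $s<1/2$ and $\gamma<1$ with $\gamma s>r$. Proposition 4.2 applies because $\gamma s>\rho$. Put
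$$\alpha:=\frac{1-s}{s}>1,\qquad \ell(x):=s-\alpha(x-s),$$
so that $\bar u(x,y)=x-\gamma s\,(y-\ell(x))^+$.

Fix $x\ne s$ with $x,\ell(x)\in(0,1)$, and consider $y\mapsto\bar u(x,y)+r\bar u(y,y)$ near $y=\ell(x)$.

- If $x<s$, its slopes to the left and right of $\ell(x)$ are $r(1-\gamma)>0$ and $r(1-\gamma)-\gamma s<0$.
- If $x>s$, they are $r>0$ and $r-\gamma s<0$.

In both cases $\ell(x)$ is a strict local maximizer.

Let $\xi_n\to x$. For large $n$, the stocks $\xi_n$ and $\ell(x)$ lie on opposite sides of $x^0$. By Proposition 3.1, the first move of the monotonic path from $\xi_n$ maximizes a concave Bellman objective. On a fixed feasible neighborhood of $\ell(x)$, this objective equals $u(\xi_n,y)+rf(y)$. By (4.3), the first move therefore converges to $\ell(x)$.

Now take $x$ slightly below $s$, so that $0<\ell(\ell(x))<x<\ell(x)<1$. Applying the preceding argument twice shows that, for large $n$, the revised path from $x_0=x$ satisfies $x_2<x_0<x_1$. This violates Lemma 6.5 (i). All hypotheses of that lemma other than the absence of two-cycles were verified in Section 6.4 for any $\rho$. Hence $H_m$ has a two-cycle. □

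### 6.8. Proposition 4.3

Here $\rho n=n^{1/4}>1$ and $\rho u_1(1,1)+u_2(1,1)\to-1/4$. By Proposition 4.2, the model is a smooth unimodal model for large $n$.

*Value ratio.* Let $x=n^{-7/8}$. Then $x/\rho\to0$, $\varepsilon/\rho\to0$ and $g(x)\to1$. On any ascending or descending path from $x<s$, the function $\bar u$ is at most $x$ in the first period and at most $s$ thereafter. Thus
$$V_m(x)\le x+rs+\frac{3\varepsilon}{1-\rho}=\rho\bigl(s+o(1)\bigr).$$
Since $u\ge0$ and $\bar u(1,0)=2s$, we also have
$$V_c(x)\ge\rho\,u(g(x),0)=\rho\bigl(2s+o(1)\bigr).$$
Hence $\limsup R(x)\le1/2$. Theorem 4.1 (b) gives $R(x)\ge1/2$, so $R(x)\to1/2$.

*Period three.* Put $\xi_1:=1/n$, $\xi_0:=g^{-1}(\xi_1)$ and $\xi_2:=g(\xi_1)$. Then
$$n^{-2}\le\xi_0<\xi_1,\qquad 1-e^{-1}\le\xi_2\le3/4.$$
By (6.6), all slopes of $V_c$ are at least $s$. For $x\le\xi_1$, $y\le3/4$ and $n\ge32$, the argument of $\varphi'$ is at most $-1/32$. So $-u_2(x,y)\le\varepsilon+e^{-n/4}$, which is less than $\rho s$ for large $n$. Therefore $h=g$ on $[0,\xi_1]$, which gives $h(\xi_0)=\xi_1$ and $h(\xi_1)=\xi_2$.

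Since $u(x,y)\le2x$, we have
$$V_c(\xi_0)\le2\xi_0+2\rho\xi_1+\frac{2\rho^2}{1-\rho}.$$
By concavity, the slopes of $\rho V_c$ to the right of $\xi_0$ are at most
$$\frac{\rho V_c(\xi_0)}{\xi_0}\le2\rho+2\rho^2n+\frac{2\rho^3n^2}{1-\rho}\longrightarrow0.$$
In contrast, $-u_2(\xi_2,y)\ge s/2$ for all $y$, because the argument of $\varphi'$ is positive there. Thus $h(\xi_2)\le\xi_0$ for large $n$, and
$$h^3(\xi_0)\le\xi_0<h(\xi_0)<h^2(\xi_0).$$
By Li and Yorke [8, Theorem 1], a continuous interval map with such a point has cycles of every period and an uncountable scrambled set. □
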